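\documentclass[preprint,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\hD}{\hat{\Delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A Note on a Short Proof that Observation Consistency is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Observation consistency is a condition used to transfer observability between a discrete-event plant and its abstraction. Masopust proved it undecidable for linear, deterministic context-free languages. Miao, Komenda, Masopust, and Ji recently extended this to regular languages, relying on the undecidability of universality for rational relations. We obtain both theorems from one short reduction of Post's Correspondence Problem. The plant is an explicit regular language, and the argument needs neither a pushdown construction nor any result on rational relations.
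\end{abstract}

\end{frontmatter}

\section{Introduction}
  A discrete-event plant is often too large for a supervisor to be computed from its full model~\cite{CL08}. In hierarchical control~\cite{ZW90,WW96}, one therefore computes the supervisor for an abstraction, and asks for conditions under which it can be implemented in the plant. For partially observed plants, Boutin et al.~\cite{BKMSS11} proposed {\em observation consistency\/} as one such condition.

  Masopust~\cite{M12} showed that the condition is undecidable for linear, deterministic context-free languages. His reduction of Post's Correspondence Problem (PCP) uses sequences of indices followed by mirror images of the corresponding strings. One has to see that the prefix closure of this language is both linear and deterministic, and then to examine six pairs of high-level strings. Komenda and Masopust~\cite{KM23} gave the result for one-turn deterministic pushdown automata. The regular case, which implies these results, was settled by Miao et al.~\cite[Theorem~2]{MKMJ26}. They encode an arbitrary rational relation in a plant and invoke the theorem that universality of such relations is undecidable~\cite{FR68}. The usual proof of that theorem is a further reduction, from PCP, in which the complements of two relations built from the instance are shown to be rational~\cite[Chapter~III]{B79}.

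  In this note, we go from PCP to a regular plant in a single step. For an instance given by morphisms $g$ and $h$, the idea is that
  \[
    \{g(x),h(x)\} \text{ is disjoint from the complement of } \{y\}
    \quad\Longleftrightarrow\quad g(x)=h(x)=y\,.
  \]
  One part of the plant produces the observations $g(x)$ and $h(x)$ from a high-level string $x$. Another part, the same for all instances, produces the observations different from a high-level string $y$. The comparison is left to the definition of observation consistency. Thus no stack is needed, and the only relation to be complemented is equality.

  Several ingredients come from earlier work. The sets of observations of Section~\ref{sec:oc}, prefix-closed languages of the form $\Gamma^*\cup K\#$, and the use of a dummy observation shared by a family of strings appear in~\cite{MKMJ26}, which is the closest work. Expressing unsolvability as ``$g(x)\neq y$ or $h(x)\neq y$ for all nonempty $x$ and $y$'' is the idea behind the classical universality proof. Alternating the letters of two strings is a variant of the usual encoding of synchronized relations~\cite{FS93}. Our contribution is the division into the two parts above, which makes the universality theorem unnecessary.

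\section{Preliminaries and definitions}
  We write $\Sigma^*$ for the set of strings over an alphabet $\Sigma$, $\eps$ for the empty string, and $K^+=KK^*$ for a language $K$. The set of prefixes of the strings of $K$ is $\overline{K}$, and $K$ is {\em prefix-closed\/} if $K=\overline{K}$. The {\em projection\/} onto a subalphabet is the morphism that keeps its letters and erases all others.

  A {\em generator\/} is a deterministic finite automaton with a partial transition function; it generates the strings that it can read from its initial state. Regular languages are effectively closed under union, difference, concatenation, and iteration~\cite{S73}. A generator for a nonempty prefix-closed regular language is obtained by deleting the rejecting states of a deterministic automaton accepting it. A generator can be read both as a right-linear grammar and as a deterministic pushdown automaton that ignores its stack. Its language is therefore effectively linear and deterministic context-free.

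  Let $\Delta=\{a,b\}$. An instance of PCP consists of an alphabet $I$ of indices and two morphisms $g,h:I^*\to\Delta^*$ that map every index to a nonempty string. A {\em solution\/} is a string $x\in I^+$ with $g(x)=h(x)$. The only undecidability result that we use is Post's theorem~\cite{P46}: no algorithm decides whether a given instance has a solution.

\section{Observation consistency}\label{sec:oc}
  Let $\Sigma_o\subseteq\Sigma$ and $\Sigma_{hi}\subseteq\Sigma$ be the observable and the high-level events. The {\em observation\/} $P:\Sigma^*\to\Sigma_o^*$, the {\em abstraction\/} $A:\Sigma^*\to\Sigma_{hi}^*$, and $P_{hi}:\Sigma_{hi}^*\to(\Sigma_{hi}\cap\Sigma_o)^*$ are the corresponding projections.

  \begin{definition}[Observation consistency~\cite{BKMSS11}]
    A prefix-closed language $L\subseteq\Sigma^*$ is {\em observation consistent\/} if, whenever $t,t'\in A(L)$ satisfy $P_{hi}(t)=P_{hi}(t')$, some $s,s'\in L$ satisfy $A(s)=t$, $A(s')=t'$, and $P(s)=P(s')$.
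  \end{definition}

  For $t\in A(L)$, let
  \[
    \Obs(t)=\{P(s)\mid s\in L,\ A(s)=t\}\,.
  \]
  The strings $s$ and $s'$ of the definition exist precisely when $\Obs(t)$ and $\Obs(t')$ have a common element. If $\Sigma_o$ and $\Sigma_{hi}$ are disjoint, then $P_{hi}$ erases every event. In that case, {\em $L$ is observation consistent if and only if every two of the sets $\Obs(t)$ intersect}, cf.~\cite[Remark~1]{MKMJ26}.

\section{Main Result}
  We now prove the theorem of~\cite{M12}, together with its extension to regular languages from~\cite{MKMJ26}.

  \begin{theorem}\label{thm:main}
    No algorithm decides, given $\Sigma_o$, $\Sigma_{hi}$, and a prefix-closed linear, deterministic context-free language $L$, whether $L$ is observation consistent. This holds even if $L$ is regular and given by a generator.
  \end{theorem}
  \begin{proof}
    Let $g,h:I^*\to\Delta^*$ be an instance of PCP. Take new events $\hat a$, $\hat b$, and $\#$, put $\hD=\{\hat a,\hat b\}$, and write $\hat y$ for the copy over $\hD$ of a string $y\in\Delta^*$. We may assume that $I\cap\Delta=\emptyset$. Let $\Gamma=I\cup\Delta\cup\hD$ and $\Sigma=\Gamma\cup\{\#\}$, with $\Sigma_o=\Delta$ and $\Sigma_{hi}=\Sigma\setminus\Delta$. Define $L=\Gamma^*\cup C\#\cup D\#$, where
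    \begin{align*}
      C &= I^+ \,\cup\, \{i\,g(i)\mid i\in I\}^+ \,\cup\, \{i\,h(i)\mid i\in I\}^+\,,\\
      D &= \bigl((\hD\Delta)^+(\hD^*\cup\Delta^*)\bigr)\setminus\{\hat a a,\hat b b\}^+\,.
    \end{align*}
    The language $L$ is effectively regular, and it is prefix-closed because all proper prefixes of its strings lie in $\Gamma^*$. Hence we can compute a generator for it.

    The parts $\Gamma^*$, $C\#$, and $D\#$ have pairwise disjoint abstractions, and they yield, respectively, the sets
    \begin{align}
      \Obs(t)        &= \Delta^*               && \text{for } t\in(I\cup\hD)^*, \label{o1}\\
      \Obs(x\#)      &= \{\eps,g(x),h(x)\}     && \text{for } x\in I^+,        \label{o2}\\
      \Obs(\hat y\#) &= \Delta^+\setminus\{y\} && \text{for } y\in\Delta^+.    \label{o3}
    \end{align}
    Indeed, \eqref{o1} holds because $t\Delta^*\subseteq\Gamma^*$. For~\eqref{o2}, each of the three terms of $C$ has exactly one string with abstraction $x$, and the observations of these strings are $\eps$, $g(x)$, and $h(x)$. For~\eqref{o3}, the strings of $(\hD\Delta)^+(\hD^*\cup\Delta^*)$ are exactly those obtained from some $y,z\in\Delta^+$ by alternating the letters of $\hat y$ and $z$ and appending what is left of the longer one. Such a string has abstraction $\hat y$ and observation $z$, and it is excluded from $D$ exactly when $z=y$.

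    The sets in~\eqref{o1} and~\eqref{o2} all contain $\eps$, and the sets in~\eqref{o1} and~\eqref{o3} are all cofinite in $\Delta^*$. So two sets can be disjoint only if one comes from~\eqref{o2} and the other from~\eqref{o3}. Since $g(x)$ and $h(x)$ are nonempty,
    \[
      \Obs(x\#)\cap\Obs(\hat y\#)=\{g(x),h(x)\}\setminus\{y\}\,,
    \]
    which is empty if and only if $g(x)=h(x)=y$. Therefore, $L$ fails to be observation consistent if and only if the instance has a solution.
  \qed\end{proof}

  The following two variations are not needed for the theorem.

  \begin{remark}
    The problem stays undecidable if the language is required to be non-regular, as in the title of~\cite{M12}. Add to $L$ the strings $c^md^k$ with $0\le k\le m$, where the new events $c$ and $d$ are neither observable nor high-level. These strings have the same abstraction and observation as $\eps\in L$, so no set $\Obs(t)$ changes. The resulting language is prefix-closed, and it is not regular because its intersection with $c^*d^*$ is not. It is linear, since the added part has the grammar $S\to cSd\mid cS\mid\eps$. It is deterministic, since the first event selects the part, and the added part is recognized by pushing on $c$ and then popping on $d$.
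  \end{remark}

  \begin{remark}
    The construction of~\cite{MKMJ26} uses five events. Four suffice for regular languages: the observable events $a,b$ and two high-level events $c,d$. List the high-level events of $L$ as $e_0=\#,e_1,\ldots,e_r$, and let $\varphi$ be the injective morphism that fixes $a$ and $b$ and maps $e_j$ to $c^jd$. Then
    \[
      \overline{\varphi(L)}=\varphi(L)\,\cup\,\varphi(\Gamma^*)\{c,c^2,\ldots,c^r\}
    \]
    is effectively regular. The abstractions of the first part are the strings $\varphi(t)$ with $t\in A(L)$; they do not end with $c$, and $\varphi(t)$ has the observations that $t$ has in $L$. The abstractions of the second part end with $c$, and each has the set of observations $\Delta^*$. Hence the family of sets \eqref{o1}--\eqref{o3} is unchanged.
  \end{remark}

\section{Conclusion}
  We have derived the undecidability of observation consistency, for regular and hence for linear, deterministic context-free languages, directly from Post's theorem. In our reduction, a solution of PCP refutes consistency, whereas in~\cite{M12} it establishes consistency. The plants of~\cite{M12} also have a finite abstraction, and ours do not. This is unavoidable for regular plants: if $L$ is regular and $A(L)$ is finite, then observation consistency amounts to finitely many intersection tests between the effectively regular sets $\Obs(t)$, and is therefore decidable.

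\end{document}
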